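\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf Electrical synapses, amenability and the persistence of neural activity on transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic spiking neurons on an infinite vertex-transitive graph, with reset, deterministic leakage at rate $\alpha$, and electrical synapses of strength $\lambda$ along the edges. Chemical synapses are excitatory, bounded, of finite range, and uniformly positive in both directions of every edge. The spiking rate is non-decreasing and of order $u^p$ near the resting potential, with $p\ge1$. There is no external input, and the initial total potential is finite and nonzero. For finite networks, Duarte and Ost showed that the activity ends exactly when $\alpha>0$.

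We show that the infinite network is controlled by $\alpha+\lambda\gamma$, where $\gamma$ is the spectral gap of the graph. If this quantity is large, every neuron eventually stops spiking. If it is at most $c(1+\lambda)^{-15}$, then with positive probability every neuron spikes forever. Hence electrical synapses alone can silence every neuron almost surely if and only if the graph is nonamenable. On $\Z^d$, and on every transitive graph of polynomial growth, the activity withstands a leak that does not depend on $\lambda$. Finally, when $\alpha=0<\lambda$, the total number of spikes is finite with positive probability if and only if $p$ exceeds the Fujita exponent $1+2/d$, where $d\le\infty$ is the degree of volume growth.
\end{abstract}

{\it Key words}: piecewise deterministic Markov process, neuronal systems, electrical synapses, leak current, phase transition, amenability, Fujita exponent

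\medskip
{\it AMS Classification}: 60K35, 60J25, 92B20

\section{Introduction}

We ask when an infinite network of neurons, stimulated once and then left alone, can remain active forever. The neurons are the vertices of a vertex-transitive graph $G$, such as a lattice or a regular tree, and $U_x(t)\ge0$ is the membrane potential of neuron $x$ at time $t$.

Three mechanisms act on the potentials. A neuron with potential $u$ spikes at rate $\varphi(u)$. It is then reset to $0$ and, through {\it chemical synapses}, raises the potentials of nearby neurons, including all its neighbours. {\it Electrical synapses}, or gap junctions, make potential diffuse along the edges at rate $\lambda$. {\it Leak currents} destroy it at rate $\alpha$. We take $\varphi(u)$ of order $u^p$ near $0$, with $p\geq 1$, so a neuron at rest does not spike.

The model belongs to the family introduced by Galves and L\"ocherbach \cite{GL}. Electrical synapses were included by De Masi et al.\ \cite{DGLP} and given a spatial structure in \cite{DOR}. Our starting point is the work of Duarte and Ost \cite{DO} on finite networks with all three mechanisms. There the outcome is decided by the leak alone: the spikes end almost surely if $\alpha>0$ and never end if $\alpha=0$. For infinite networks, phase transitions were proved by Ferrari et al.\ \cite{FGGL} and by Nascimento \cite{Nas}. Their models have no electrical synapses, and they use a random leak and the rate $\one_{\{u>0\}}$, which makes the dynamics monotone.

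Electrical synapses conserve the total potential, but on an infinite graph they can spread it so thinly that it no longer causes spikes. We determine on which graphs this effect can defeat the chemical synapses. Let $\gamma$ be the spectral gap of $G$, which vanishes exactly when $G$ is amenable. Theorem \ref{ext} shows that each neuron stops spiking when $\alpha+\lambda\gamma$ is large. Our main result, Theorem \ref{main}, is a converse: with positive probability all neurons spike forever when $\alpha+\lambda\gamma\le c(1+\lambda)^{-15}$. So an amenable network has a phase transition in the leak for every electrical coupling, while a nonamenable network is silenced by strong coupling even without leak. Theorem \ref{poly} removes the factor $(1+\lambda)^{-15}$ for graphs of polynomial growth. Theorem \ref{fujita} decides when, in the absence of leak, the activity can stop altogether.

Two difficulties stand in the way of Theorem \ref{main}. First, the natural coupling does not preserve order, since a higher potential brings an earlier reset. We observe that a truncated local sum of the potentials never decreases at a spike and is a supersolution of the heat equation along every trajectory. Second, for $p>1$ and large $\lambda$ only large groups of neurons can sustain each other. Amenability supplies sets with small boundary, but says nothing about their size or shape, and such a set may die out piece by piece. We handle death and recovery on all scales at once, by embedding in the process a reversible Markov chain with an explicit invariant measure.

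Section 2 defines the process, states the results and proves the extinction theorem. Sections 3, 4 and 5 prove Theorems \ref{main}, \ref{poly} and \ref{fujita}. Section 6 compares the results and methods with earlier work and lists what remains open.

\section{Model definition and main results}

Let $G$ be an infinite, connected, vertex-transitive simple graph with vertex set $\cN$ and degree $D<\infty$. We write $x\sim y$ for neighbours, $\dist$ for the graph distance and $B(x,r)$ for closed balls. Put
$$
(Pf)_x=\frac1D\sum_{y\sim x}f_y,\qquad P_t=e^{t(P-I)}.
$$
The kernel $P_t(x,y)$ is symmetric and stochastic. For a finite set $F$, let $b(F)=\langle \one_F,(I-P)\one_F\rangle$, which is the number of edges leaving $F$ divided by $D$. The spectral gap and the isoperimetric constant are
$$
\gamma=\inf_{0\ne f\in\ell^2}\frac{\langle f,(I-P)f\rangle}{\langle f,f\rangle},\qquad
\iota=\inf_{0<|F|<\infty}\frac{b(F)}{|F|}.
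$$
Cheeger's inequality states that $\iota^2/2\le\gamma\le\iota$; see \cite{Woess}. The graph is {\it amenable} if $\iota=0$, or equivalently $\gamma=0$. The lattices $\Z^d$ are amenable, and regular trees of degree at least $3$ are not.

The process $U(t)=(U_x(t))_{x\in\cN}$ takes values in the set $\ell^1_+$ of non-negative summable configurations. Given $\alpha,\lambda\ge0$, its generator is
\begin{equation}\label{gen}
\cL f(u)=\sum_{x}\varphi(u_x)\big[f(\Delta_xu)-f(u)\big]
-\sum_x\frac{\partial f}{\partial u_x}(u)\big[\lambda(u_x-(Pu)_x)+\alpha u_x\big],
\end{equation}
where $(\Delta_xu)_x=0$ and $(\Delta_xu)_y=u_y+W_{x\to y}$ for $y\ne x$. Between spikes the process follows the flow $u\mapsto e^{-\alpha t}P_{\lambda t}u$. On a finite complete graph, \eqref{gen} is the generator of \cite{DO} up to the normalization of $\lambda$. The following two assumptions are in force throughout.

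\begin{ass}\label{a1}
The function $\varphi:\R_+\to\R_+$ is continuous and non-decreasing. There are $p\ge1$ and $c_\varphi,c'_\varphi>0$ such that $c_\varphi v^p\le\varphi(v)\le c'_\varphi v^p$ for $0\le v\le1$.
\end{ass}

\begin{ass}\label{a2}
The weights are non-negative and $W_{x\to x}=0$. There are $w>0$ and $m,R<\infty$ such that $W_{x\to y}\ge w$ if $x\sim y$, $W_{x\to y}=0$ if $\dist(x,y)>R$, and $\sum_yW_{x\to y}\le m$ for all $x$.
\end{ass}

The weights need not be invariant under automorphisms, and $\varphi$ may grow arbitrarily fast. A constant is called {\it structural} if it depends only on $\varphi,w,m,R$ and $D$. For $a>0$ put
$$
\Lambda_a=\sup_{0<v\le a}\frac{\varphi(v)}{(v\wedge1)^p}<\infty .
$$
Let $N_x(t)$ count the spikes of $x$ up to time $t$, let $N(t)=\sum_xN_x(t)$, and let $T_k$ be the time of the $k$-th spike in the network. We write $\Prob_u$ and $\E_u$ when $U(0)=u$.

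\begin{thm}
For each $u\in\ell^1_+$, the spike-by-spike construction of the process with generator \eqref{gen} does not explode. It therefore defines a strong Markov process on $\ell^1_+$.
\end{thm}

\begin{proof}
The flow does not increase $\|u\|_1$, and a spike increases it by at most $m$. The total spiking rate is at most $a\Lambda_a$ when $\|u\|_1\le a$. So the process is well defined up to each $T_k$. The drift of $\|U(t)\|_1+N(t)$ is at most
$$
\sum_x\varphi(U_x)(m+1-U_x)\le(m+1)\Lambda_{m+1}\|U\|_1 .
$$
Stopping at $T_k$ and applying Gronwall's lemma gives $k\,\Prob_u(T_k\le t)\le\|u\|_1e^{(m+1)\Lambda_{m+1}t}$. Hence $T_k\to\infty$.
\end{proof}

We begin with the easier half of the picture: electrical synapses act as an extra leak of order $\lambda\gamma$.

\begin{thm}\label{ext}
There is a structural constant $C$ such that, if $\alpha+\lambda\gamma\ge C$, then for every $u\in\ell^1_+$ each neuron spikes finitely many times $\Prob_u$-almost surely. If moreover $p>1$ or $\alpha\ge C$, then $\E_u[N(\infty)]\le\|u\|_1$.
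\end{thm}

\begin{proof}
For the functions $f\ge0$ used below, Dynkin's formula at $t\wedge T_k$ and monotone convergence show that
\begin{equation}\label{lyap}
\cL f(u)\le-\sum_x\xi_x\varphi(u_x)\ \text{ for all }u
\quad\Longrightarrow\quad \sum_x\xi_x\,\E_u[N_x(\infty)]\le f(u).
\end{equation}

If $\gamma=0$ let $\xi\equiv1$. Otherwise fix a vertex $o$ and let $\xi_x=\int_0^\infty e^{\gamma t/2}P_t(o,x)\,dt$, which is bounded because $P_t(o,x)\le e^{-\gamma t}$. In both cases $\xi>0$ and $P\xi\le(1-\gamma/2)\xi$. In particular $\xi_y\le D\xi_x$ for $y\sim x$. For $f(u)=\langle\xi,u\rangle$ and $a=mD^R+1$ we get
$$
\cL f(u)+\sum_x\xi_x\varphi(u_x)\le-\Big(\alpha+\frac{\lambda\gamma}2\Big)f(u)+\sum_x\xi_x\varphi(u_x)(a-u_x)
\le\Big(a\Lambda_a-\alpha-\frac{\lambda\gamma}2\Big)f(u).
$$
The first assertion follows from \eqref{lyap}. The same computation with $\xi\equiv1$, and with $0$ in place of $\gamma$, proves the second assertion when $\alpha\ge C$.

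Now let $p>1$ and $\sigma=p\wedge2$. Take $f(u)=\sum_xg(u_x)$, where $g(v)=\int_0^v(z\wedge1)^{\sigma-1}dz$. Then $0\le g'\le1$ and $v-1\le g(v)\le v$. Put $\psi_x=(u_x\wedge1)^{\sigma/2}$. The Cauchy--Schwarz inequality, applied to the integral of $z^{\sigma/2-1}$ between $u_x\wedge1$ and $u_y\wedge1$, gives the Stroock--Varopoulos inequality
$$
(u_x-u_y)\big(g'(u_x)-g'(u_y)\big)\ge(\sigma-1)(\psi_x-\psi_y)^2 .
$$
Summing over edges, $\langle g'(u),(I-P)u\rangle\ge(\sigma-1)\gamma\|\psi\|_2^2$. Also $\langle g'(u),u\rangle\ge\|\psi\|_2^2$, and a spike of $x$ increases $f$ by at most $m+1-u_x$. Therefore
$$
\cL f(u)+\sum_x\varphi(u_x)\le\big((m+2)\Lambda_{m+2}-\alpha-(\sigma-1)\lambda\gamma\big)\|\psi\|_2^2 ,
$$
and \eqref{lyap} applies with $\xi\equiv1$ when $C$ is large enough.
\end{proof}

We call the system {\it persistent} if
$$
\Prob_u\big(N_x(\infty)=\infty\text{ for all }x\in\cN\big)>0\qquad\text{for every }u\in\ell^1_+\setminus\{0\}.
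$$
The main result of the paper is the following.

\begin{thm}\label{main}
There is a structural constant $c>0$ such that the system is persistent whenever
$$
\alpha+\lambda\gamma\le c\,(1+\lambda)^{-15}.
$$
\end{thm}

Together with Theorem \ref{ext}, it immediately characterizes amenability.

\begin{cor}\label{amen}
The following are equivalent.
\begin{enumerate}
\item[(i)] The graph $G$ is amenable.
\item[(ii)] For every $\lambda\ge0$ there is $\alpha_0>0$ such that the system is persistent for all $\alpha\in[0,\alpha_0]$.
\item[(iii)] For $\alpha=0$ the system is persistent for every $\lambda\ge0$.
\end{enumerate}
If $G$ is nonamenable and $\alpha=0$, the system is persistent for small $\lambda$, while for $\lambda\ge C/\gamma$ each neuron almost surely stops spiking. If also $p>1$, the whole network stops for such $\lambda$.
\end{cor}

The last two results involve volume growth. By theorems of Gromov and Trofimov (see \cite[Section 5]{Woess}), either $|B(x,r)|$ is comparable to $r^d$ for some integer $d\ge1$, or $|B(x,r)|/r^k\to\infty$ for every $k$. In the second case we put $d=\infty$.

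\begin{thm}\label{poly}
If $d<\infty$, there is $\alpha_0>0$, depending only on $G,\varphi$ and $w$, such that the system is persistent for all $\alpha\le\alpha_0$ and all $\lambda\ge0$.
\end{thm}

\begin{thm}\label{fujita}
Let $\alpha=0$, $\lambda>0$ and $u\in\ell^1_+\setminus\{0\}$. Then $\Prob_u(N(\infty)<\infty)>0$ if and only if $p>1+2/d$, where $2/\infty=0$.
\end{thm}

For example, take $\varphi(u)=u^2$, $\lambda>0$ and no leak. On $\Z^2$ the activity never stops. On $\Z^3$ it stops with a probability strictly between $0$ and $1$, whatever the value of $\lambda$. On the $3$-regular tree it stops almost surely once $\lambda$ is large.

\section{Proof of Theorem \ref{main}}

We follow the process through the field
$$
h_x(t)=\min\Big\{1,\ \frac1w\sum_{y\in B(x,1)}U_y(t)\Big\}.
$$
Resets cannot lower this field, as the first lemma shows.

\begin{lema}\label{field}
At a spike of a neuron $i$, no coordinate of $h$ decreases, and $h$ becomes equal to $1$ on $B(i,2)$. Moreover, for all $s<t$,
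\begin{equation}\label{super}
h(t)\ge h(t-)\ge e^{-\alpha(t-s)}P_{\lambda(t-s)}h(s).
\end{equation}
\end{lema}

\begin{proof}
If $\dist(x,i)\le2$, then $B(x,1)$ contains a neighbour of $i$, whose potential is at least $w$ after the spike. Otherwise $i\notin B(x,1)$, and no potential in $B(x,1)$ decreases.

The sum in the definition of $h$ is $V=(I+DP)U$, and $I+DP$ commutes with $P_t$. If there is no spike in $(s,t)$, then
$$
V(t-)/w=e^{-\alpha(t-s)}P_{\lambda(t-s)}V(s)/w\ge e^{-\alpha(t-s)}P_{\lambda(t-s)}h(s).
$$
The right side is at most $1$, so \eqref{super} holds in this case. The general case follows by iterating over the spikes in $(s,t)$.
\end{proof}

Next we construct the process in a way adapted to $h$. By Assumption \ref{a1} we can fix $\kappa\in(0,1]$ such that
\begin{equation}\label{kappa}
\kappa z^p\le\frac1{D+1}\,\varphi\Big(\frac{wz}{D+1}\Big),\qquad0\le z\le1.
\end{equation}
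Let $i_x(t)$ be a neuron of $B(x,1)$ with the largest potential at time $t-$, ties being broken by a fixed ordering. Its potential is at least $wh_x(t-)/(D+1)$. Let $\Pi_x,\Pi'_x$, $x\in\cN$, be independent Poisson processes of unit intensity on $(0,\infty)^2$. An atom $(t,z)$ of $\Pi_x$ with
$$
z\le\kappa\,h_x(t-)^p
$$
makes $i_x(t)$ spike. We then say that $x$ is {\it ignited} at time $t$. A neuron $y$ equals $i_x(t)$ for at most $D+1$ sites $x$. So by \eqref{kappa}, ignitions make it spike at total rate at most $\varphi(U_y(t-))$. The remaining rate is supplied by thinning $\Pi'_y$. The resulting process has generator \eqref{gen}. By Lemma \ref{field}, an ignition of $x$ sets $h=1$ on $B(x,1)$.

\begin{lema}\label{reduce}
Suppose that for every vertex $o$ and every initial state with $h_o(0)=1$, with positive probability some site is ignited infinitely often. Then the system is persistent.
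\end{lema}

\begin{proof}
If $u_o>0$, then $o$ spikes with positive probability, and $h_o=1$ at that moment. By the strong Markov property, some neuron then spikes infinitely often with positive probability. After a spike of $x$, a neighbour $y$ keeps a potential of at least $we^{-\alpha-\lambda}$ for one unit of time, unless it spikes. So it spikes during that time with conditional probability at least $1-\exp(-\varphi(we^{-\alpha-\lambda}))>0$. By the conditional Borel--Cantelli lemma and connectedness, almost surely either no neuron or every neuron spikes infinitely often.
\end{proof}

From now on $h_o(0)=1$. Fix a two-sided geodesic $(x_k)_{k\in\Z}$ with $x_0=o$; one exists by transitivity and compactness. Let $\mathbb L=\{(k,n)\in\Z\times\Z_+:k+n\text{ even}\}$, with oriented edges from $(k,n)$ to $(k\pm1,n+1)$. We use the following standard fact about oriented percolation \cite{Dur}.

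\begin{lema}\label{perc}
There is $\delta\in(0,1)$ with the following property. Let the sites of $\mathbb L$ be open independently, the origin with positive probability and every other site with probability at least $1-\delta$. Then with positive probability there are open oriented paths from $(0,0)$ to $(0,n)$ for infinitely many $n$.
\end{lema}

This already settles the case of weak electrical coupling.

\begin{prop}\label{weak}
There is $\lambda_0\in(0,1]$, depending only on $\kappa$ and $p$, such that the system is persistent if $\alpha,\lambda\le\lambda_0$.
\end{prop}

\begin{proof}
Choose $\lambda_0$ with $\exp(-\kappa e^{-4p}/\lambda_0)\le\delta$, and put $\tau=1/\lambda_0$. Call $(k,n)$ open if $\Pi_{x_k}$ has an atom in $(n\tau,(n+1)\tau]\times(0,\kappa e^{-4p}]$. By \eqref{super}, $h_x(s)=1$ implies $h_x(t-)\ge e^{-4}$ for $s<t\le s+2\tau$. By induction, if an open path joins $(0,0)$ to $(k,n)$, then $x_k$ is ignited during $(n\tau,(n+1)\tau]$. Lemmas \ref{perc} and \ref{reduce} finish the proof.
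\end{proof}

The heart of the matter is the next proposition.

\begin{prop}\label{core}
Let $\lambda=1$ and let $\kappa\in(0,1]$ satisfy \eqref{kappa}. There is $C_1\ge1$, depending only on $p$ and $D$, with the following property. Put
$$
L=\lceil C_1\kappa^{-2}\rceil,\qquad T=1024L^4 .
$$
If $\alpha\le1/(4T)$ and $\iota<1/(8T)$, then the system is persistent.
\end{prop}

We work under these hypotheses until the proposition is proved. The constant $C_1$ is fixed in \eqref{choice} below. Put
$$
\theta=1/96,\qquad\beta=\kappa\theta^pL/2 .
$$

We need two bounds on the heat kernel, both read off from $P_t=\sum_ne^{-t}t^nP^n/n!$. If $X$ is a Poisson variable of mean $t$, then $\sum_y|\partial_tP_t(x,y)|\le\E|X-t|/t\le t^{-1/2}$. Hence, for $0\le s_1\le s_2$,
\begin{equation}\label{osc}
\sum_y\Big(\sup_{s_1\le t\le s_2}P_t(x,y)-\inf_{s_1\le t\le s_2}P_t(x,y)\Big)\le2(\sqrt{s_2}-\sqrt{s_1}).
\end{equation}
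Keeping only the term $n=\dist(x,y)$ gives, for $r\geq1$,
\begin{equation}\label{short}
P_t(x,y)\ge e^{-1}\Big(\frac{\tau}{Dr}\Big)^r\qquad\text{if }\dist(x,y)\le r\text{ and }0<\tau\le t\le1 .
\end{equation}
Define
$$
K(x,y)=\inf\{P_t(x,y):|t-T|\le2L^2\}.
$$
This kernel is symmetric and invariant under automorphisms, and its rows sum to at most $1$. By \eqref{osc},
\begin{equation}\label{KP}
\sum_y\big(P_T(x,y)-K(x,y)\big)\le8L^2/\sqrt T=1/4 .
\end{equation}

{\it Round} $n\ge0$ is the time interval $[nT,nT+2L^2]$. Its {\it opening} is $(nT,nT+1]$. Its $L$ {\it windows} are the intervals $nT+1+((i-1)L,iL]$, $1\le i\le L$. A site is {\it lit} in round $n$ if it is ignited during the opening, or if it is ignited during each of the windows.

\begin{lema}\label{transfer}
If every site of a finite set $S$ is lit in round $n$, then $h(t-)\ge\frac1{12}K\one_S$ for all $t$ in round $n+1$.
\end{lema}

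\begin{proof}
If $x\in S$ is ignited in the opening, select one such ignition and give it mass $1$. For every other $x\in S$, select one ignition in each window and give it mass $1/L$. For $t\ge nT$ put
$$
g_y(t)=\sum a\,P_{t-s}(x,y),
$$
where the sum runs over the selected ignitions, with site $x$, mass $a$ and time $s\le t$.

We claim that $g\le6$. In the opening each site occurs at most once, and the delays $t-s$ lie in an interval of length at most $1$. By symmetry and \eqref{osc}, these terms contribute at most $3$. The delays from window $i$ lie in $[s_i,s_{i-1}]$, where $s_i=(t-nT-1-iL)^+$. So the windows contribute at most
$$
\frac1L\sum_{i=1}^L\big(1+2(\sqrt{s_{i-1}}-\sqrt{s_i})\big)\le1+\frac2L\sqrt{s_0-s_L}\le3 .
$$

It follows that $h(t)\ge\frac16e^{-\alpha(t-nT)}g(t)$ for $t\ge nT$. Indeed, this holds at time $nT$, and \eqref{super} preserves it between selected ignitions. At a selected ignition of $x$, only $g_x$ jumps, and $h_x=1\ge g_x/6$ afterwards.

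For $t$ in round $n+1$, every delay lies within $2L^2$ of $T$, so $g(t-)=g(t)\ge K\one_S$. Also $e^{-\alpha(t-nT)}\ge e^{-1/2}\ge1/2$.
\end{proof}

We now choose a set that retains its potential from one round to the next and can be covered economically at every scale.

\begin{lema}\label{set}
There are finite sets $F=F_0\supset F_1\supset\dots\supset F_J=\{o\}$, with $J\ge1$, such that every point of $F_{j-1}$ is within distance $2^j$ of $F_j$, and
$$
\langle\one_F,K\one_F\rangle\ge\frac{|F|}2,\qquad
\sum_{j=0}^J(j+1)2^j|F_j|\le C_2|F|\log^2T .
$$
Here $C_2$ is an absolute constant.
\end{lema}

\begin{proof}
Let $\eps=1/(8T)$. Since $\iota<\eps$, there are nonempty finite sets with
$$
b(F)\le\eps\big(|F|+\sqrt{|F|}\big).
$$
Choose one of least cardinality. Then $|F|\ge2$, because $b(\{x\})=1$. The spectral theorem and $e^{-s}\ge1-s$ give $\langle\one_F,P_T\one_F\rangle\ge|F|-Tb(F)\ge3|F|/4$. The first inequality now follows from \eqref{KP}.

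Let $H\subset F$ with $0<|H|\le|F|/2$, and let $e(H)$ count the edges between $H$ and $F\setminus H$. By minimality of $F$,
$$
\frac{2e(H)}D=b(H)+b(F\setminus H)-b(F)>\eps\Big(\sqrt{|H|}+\sqrt{|F|-|H|}-\sqrt{|F|}\Big)\ge\frac\eps2\sqrt{|H|}.
$$
So $F$ is connected, and $H$ has at least $\max\{1,\eps\sqrt{|H|}/4\}$ neighbours in $F\setminus H$. Adding them to $H$ increases $\sqrt{|H|}$ by at least $\eps/9$. For the rest of the proof we use the distance of the subgraph induced on $F$, which is at least $\dist$. We have shown that a ball of integer radius $r$ with at most $|F|/2$ points has at least
$$
f(r)=\max\{r+1,(\eps r/9)^2\}
$$
points.

Let $F_j$ be a maximal subset of $F_{j-1}$ whose points are at mutual distances greater than $2^j$. Stop at the first $J$ with $|F_J|=1$. After applying an automorphism we may assume $F_J=\{o\}$. Maximality gives the covering property. For $1\le j<J$, the balls of radius $2^{j-1}$ around the points of $F_j$ are disjoint, so at most one has more than $|F|/2$ points. Hence $|F_j|/2\le|F_j|-1\le|F|/f(2^{j-1})$, and
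$$
2^j|F_j|\le C'|F|\min\{1,\eps^{-2}2^{-j}\}
$$
with $C'$ absolute. The same bound holds for $j=0$. After doubling $C'$ it holds for $j=J$ too, since $2^J|F_J|\le2^{J-1}|F_{J-1}|$. Multiplying by $j+1$ and summing gives the second inequality.
\end{proof}

Arrange these sets in a tree $\cT$. Its nodes of level $j$ are the pairs $(j,x)$ with $x\in F_j$, and its root is $(J,o)$. As the parent of $(j-1,x)$ choose a node $(j,y)$ with $\dist(x,y)\le2^j$. Then a node $(j,y)$ has at most $D^{2^j+1}$ children, and each of its descendants $(0,x)$ satisfies $\dist(x,y)<2^{j+1}$.

We use two kinds of events, both defined by the Poisson processes alone. Put
$$
r_j=2^{j+3},\qquad\eta_j=\theta e^{-2}\Big(\frac{2^{-j-2}}{Dr_j}\Big)^{r_j}.
$$
The node $(j,x)$ {\it sparks} in round $n$ if $\Pi_x$ has an atom in
$$
\big(nT+\tfrac34\,2^{-j},\ nT+2^{-j}\big]\times(0,\kappa\eta_j^p].
$$
The site $x$ is {\it steady} in round $n$ if, in each window of that round, $\Pi_x$ has an atom of height at most $\kappa\theta^p$. All these events are independent, since they involve disjoint regions. Higher levels spark earlier. By \eqref{super} and \eqref{short}, sparks have the following property.

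\begin{itemize}
\item[(S)] Suppose that $(j,x)$ sparks in round $n$, and that $h_y(s)\ge\theta$ for some $y\in B(x,r_j)$ and some $s\in[nT,nT+2^{-j-1}]$. Then $x$ is ignited during $(nT,nT+2^{-j}]$.
\end{itemize}

A node of level $j$ sparks with probability at least $2^{-j-3}\kappa\eta_j^p$. We can therefore choose $C_0=C_0(p,D)$ so large that the numbers $q_j=\kappa\exp(-C_0(j+1)2^j)$ satisfy
\begin{equation}\label{q}
\Prob\big((j,x)\text{ sparks}\big)\ge2q_j,\qquad 2q_{j-1}D^{2^j+1}\le\tfrac12\quad(j\ge1),\qquad33q_0\le\delta .
\end{equation}
Put $\rho=\prod_{j=0}^Jq_j^{|F_j|}$. Since $\kappa\ge L^{-1/2}$, Lemma \ref{set} gives
$$
\log(1/\rho)\le(C_0+\log L)\,C_2|F|\log^2T,\qquad\text{while}\qquad\beta\ge\theta^p\sqrt L/2 .
$$
As $L\ge C_1$ and $T=1024L^4$, we can fix $C_1=C_1(p,D)$ so that
\begin{equation}\label{choice}
e^{\beta|F|/4}\ge\rho^{-7},\qquad e^\beta\ge2L .
\end{equation}
In particular,
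\begin{equation}\label{steady}
\Prob(x\text{ is steady})\ge1-Le^{-2\beta}\ge\frac{e^\beta}{1+e^\beta}.
\end{equation}

We can now define the reversible chain. Its states are the subtrees $\Gamma$ of $\cT$ that contain the root. Let $S(\Gamma)=\{x:(0,x)\in\Gamma\}$, and let $q(\Gamma)$ be the product of $q_j$ over the non-root nodes $(j,x)$ of $\Gamma$. Writing $S=S(\Gamma)$ and $S'=S(\Gamma')$, put
\begin{gather*}
\mu(\Gamma,\Gamma')=q(\Gamma)q(\Gamma')\exp\Big\{\beta\langle\one_S,K\one_{S'}\rangle-\frac\beta8\big(|S|+|S'|\big)\Big\},\\
\pi(\Gamma)=\sum_{\Gamma'}\mu(\Gamma,\Gamma'),\qquad Q(\Gamma,\Gamma')=\frac{\mu(\Gamma,\Gamma')}{\pi(\Gamma)} .
\end{gather*}
Since $\mu$ is symmetric, the unnormalized measure $\pi$ is invariant for $Q$. Let
$$
A(\Gamma)=\{x\in F:(K\one_{S})_x\ge1/8\}.
$$
The state $\Gamma$ is {\it dead} if $A(\Gamma)=\emptyset$. A node of $\cT$ is {\it supported} by $\Gamma$ if it equals, or is an ancestor of, some $(0,x)$ with $x\in A(\Gamma)$.

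A step of $Q$ can be sampled by percolation on $\cT$. Given $\Gamma$, define for each non-root node $v=(j,x)$
$$
z_v=\begin{cases}q_j,&j\ge1,\\ q_0\exp\{\beta((K\one_S)_x-1/8)\},&j=0,\end{cases}
\qquad Z_v=z_v\prod_{v'\text{ child of }v}(1+Z_{v'}).
$$

\begin{lema}\label{chain}
\begin{enumerate}
\item[(i)] Keep the root, and keep each other node $v$ independently with probability $Z_v/(1+Z_v)$. The component of the root among the kept nodes has law $Q(\Gamma,\cdot)$.
\item[(ii)] If a non-root node $v$ of level $j$ is not supported by $\Gamma$, then $Z_v\le2q_j$. For every node of level $0$, $Z_v\le e^\beta$.
\item[(iii)] For every $n\ge0$, $Q^n(\cT,\{\text{dead states}\})\le4\rho^5$.
\end{enumerate}
\end{lema}

\begin{proof}
(i) Let $Y$ be the product of $1+Z_v$ over the children of the root. The component of the root equals $\Gamma'$ with probability
$$
\prod_{v\in\Gamma'\setminus\{\text{root}\}}Z_v\ \Big/\prod_{v\in\Gamma'}\ \prod_{v'\text{ child of }v}(1+Z_{v'})
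=\frac1Y\prod_{v\in\Gamma'\setminus\{\text{root}\}}z_v .
$$
On the other hand, $\mu(\Gamma,\Gamma')=q(\Gamma)e^{-\beta|S|/8}\prod_{v\in\Gamma'\setminus\{\text{root}\}}z_v$. This proves (i), and shows that $\pi(\Gamma)=q(\Gamma)e^{-\beta|S|/8}Y$.

(ii) The statements about level $0$ are immediate. The children of an unsupported node of level $j\ge1$ are unsupported. By induction and \eqref{q}, the product of $1+Z_{v'}$ over these children is at most $\exp(2q_{j-1}D^{2^j+1})\le2$.

(iii) If $\Gamma$ is dead, the root is unsupported, and the last estimate gives $Y\le2$. Thus $\pi(\Gamma)\le2q(\Gamma)$. The same computation, with $z_v=q_j$ at every level, gives $\sum_\Gamma q(\Gamma)\le2$. So the dead states have total $\pi$-mass at most $4$. By Lemma \ref{set} and \eqref{choice},
$$
\pi(\cT)\ge\mu(\cT,\cT)\ge\rho^2e^{\beta|F|/4}\ge\rho^{-5}.
$$
Invariance gives $\pi(\cT)Q^n(\cT,\Gamma)\le\pi(\Gamma)$ for all $\Gamma$, and (iii) follows.
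\end{proof}

We drive this chain by the Poisson processes that drive the neurons. Fix a round $n\ge1$ and a state $\Gamma$. To each non-root node $v$ attach an event $E_v$ as follows.
\begin{itemize}
\item If $v$ is unsupported, $E_v$ is the event that $v$ sparks in round $n$.
\item If $v=(0,x)$ is supported, $E_v$ is the event that $x$ is steady in round $n$.
\item If $v$ is supported and has level at least $1$, $E_v$ is the sure event.
\end{itemize}
By \eqref{q}, \eqref{steady} and Lemma \ref{chain}(ii), $\Prob(E_v)\ge Z_v/(1+Z_v)$. Take additional independent uniform variables $\zeta_{v,n}$ on $[0,1]$. Keep $v$ if $E_v$ occurs and $\zeta_{v,n}\Prob(E_v)\le Z_v/(1+Z_v)$. Let $\Phi_n(\Gamma)$ be the component of the root. The random maps $\Phi_n$ are independent, and $\Phi_n(\Gamma)$ has law $Q(\Gamma,\cdot)$.

\begin{lema}\label{embed}
If $\Gamma$ is not dead and all sites of $S(\Gamma)$ are lit in round $n-1$, then all sites of $S(\Phi_n(\Gamma))$ are lit in round $n$.
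\end{lema}

\begin{proof}
By Lemma \ref{transfer}, $h_y(t-)\ge\theta$ for all $y\in A(\Gamma)$ and all $t$ in round $n$. If $(0,x)\in\Phi_n(\Gamma)$ is supported, then $x\in A(\Gamma)$ and $x$ is steady. So $x$ is ignited in every window.

It remains to treat unsupported nodes. We show, by downward induction on $j$, that $x$ is ignited during $(nT,nT+2^{-j}]$ for every unsupported $(j,x)\in\Phi_n(\Gamma)$. Such a node is not the root, because $\Gamma$ is not dead. So it sparks, and it has a parent $(j+1,x')\in\Phi_n(\Gamma)$.

If the parent is supported, there is $y\in A(\Gamma)$ with $\dist(x,y)<2^{j+1}+2^{j+2}\le r_j$, and (S) applies with $s=nT$. Otherwise, by induction, $x'$ is ignited at some time $s\in(nT,nT+2^{-j-1}]$, and (S) applies with $y=x'$. The case $j=0$ shows that the remaining sites are ignited in the opening.
\end{proof}

By Lemmas \ref{chain} and \ref{embed}, a fully lit copy of $F$ stays active for at least about $\rho^{-5}$ rounds. It needs only about $\rho^{-1}$ rounds to light a neighbouring copy. This gap gives the proposition.

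\begin{proof}[Proof of Proposition \ref{core}]
For $k\in\Z$, let $F^{(k)}$ be the image of $F$ under an automorphism sending $o$ to $x_{k2^{J+2}}$, with $F^{(0)}=F$. These copies are disjoint. Each has its own tree, its own uniform variables and its own maps $\Phi_n^{(k)}$. The root of copy $k$ is within distance $2^{J+2}+2^{J+1}\le r_J$ of all points of copies $k-1$, $k$ and $k+1$.

Say that copy $k$ {\it flashes} in round $n$ if all its nodes, including the root, spark in that round. This has probability at least $\rho$. Applying (S) from the root downwards gives:
\begin{itemize}
\item[(F)] If copy $k$ flashes in round $n$, and $h_y(nT)\ge\theta$ for some $y\in F^{(k-1)}\cup F^{(k)}\cup F^{(k+1)}$, then all of $F^{(k)}$ is lit in round $n$.
\end{itemize}

Let $M=\lceil\rho^{-2}\rceil$, and let block $l$ consist of the rounds $lM\le n<(l+1)M$. Call a round $n$ of block $l$ {\it safe} for copy $k$ if none of the states
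$$
\Phi^{(k)}_{n'}\circ\dots\circ\Phi^{(k)}_{n+1}(\cT),\qquad n\le n'<(l+2)M,
$$
is dead, the state being $\cT$ when $n'=n$. A site $(k,l)\ne(0,0)$ of $\mathbb L$ is open if copy $k$ flashes in some round of block $l$ and every round of block $l$ is safe for copy $k$. By Lemma \ref{chain}(iii) and \eqref{q}, it is closed with probability at most
$$
(1-\rho)^M+2M^2\cdot4\rho^5\le e^{-1/\rho}+32\rho\le33\rho\le\delta .
$$
The origin is open if copy $0$ flashes in round $0$ and this round is safe for copy $0$. This has probability at least $\rho(1-8M\rho^5)>0$. The state of $(k,l)$ depends only on the randomness of copy $k$ in blocks $l$ and $l+1$. Because $k+l$ is even, the sites of $\mathbb L$ are independent.

We claim that if an open path joins $(0,0)$ to $(k,l)$, then all of $F^{(k)}$ is lit in some round of block $l$ that is safe for copy $k$. For the origin this follows from (F) and $h_o(0)=1$. Suppose it holds for $(k,l)$, and let $n'$ be any round of block $l+1$. By repeated use of Lemma \ref{embed}, there is a state $\Gamma$ of copy $k$, not dead, such that $S(\Gamma)$ is lit in round $n'-1$. By Lemma \ref{transfer}, $h_y(n'T)\ge\theta$ for some $y\in F^{(k)}$. So if $(k\pm1,l+1)$ is open, (F) gives the claim for that site.

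By Lemma \ref{perc}, with positive probability $o$ is ignited infinitely often. Lemma \ref{reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $c\le\lambda_0$. Then Proposition \ref{weak} covers $\lambda\le\lambda_0$. If $\lambda>\lambda_0$, consider $U(t/\lambda)$. This process has electrical coupling $1$, leak $\alpha/\lambda$ and spiking rate $\varphi/\lambda$. It satisfies \eqref{kappa} with $\kappa\lambda_0/\lambda\in(0,1]$ in place of $\kappa$. The corresponding $T$ in Proposition \ref{core} is at most $C_3\lambda^8$, with $C_3$ structural. The hypothesis of the theorem and Cheeger's inequality give
$$
\alpha/\lambda\le c\lambda^{-16}\le c\lambda_0^{-8}\lambda^{-8},\qquad\iota\le\sqrt{2\gamma}\le\sqrt{2c}\,\lambda^{-8}.
$$
So Proposition \ref{core} applies if the structural constant $c$ is small enough.
\end{proof}

\section{Proof of Theorem \ref{poly}}

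Here and in the next section we use two classical estimates for transitive graphs; see \cite{HSC,Del} and \cite[Section 14]{Woess}. For every finite $d'$ with $1\le d'\le d$ there is $C'$ such that
\begin{equation}\label{upper}
P_t(x,y)\le C't^{-d'/2}\qquad\text{for all }x,y\text{ and }t\ge1 .
\end{equation}
If $d<\infty$, then for every $a>0$ there is $c_a>0$ such that
\begin{equation}\label{lower}
P_t(x,y)\ge c_a\,t^{-d/2}\qquad\text{if }t\ge1\text{ and }\dist(x,y)\le a\sqrt t .
\end{equation}
The lower bound allows us to use balls in place of the tree of Section 3.

By Proposition \ref{weak} we may assume $\lambda\ge\lambda_0$. Let $\tau\ge2/\lambda_0$ and $r=\lfloor\sqrt{\lambda\tau}\rfloor$. The balls $B_k=B(x_{3rk},r)$ are disjoint. By \eqref{lower} there is $c_1\in(0,1]$, depending only on $G$, such that
\begin{equation}\label{ball}
P_{\lambda t}(x,y)\ge c_1/|B_0|\qquad\text{if }\tau/2\le t\le2\tau\text{ and }\dist(x,y)\le5r .
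\end{equation}
Put $\theta_1=c_1^2/16$. Fix $\tau$, independently of $\lambda$, so large that
$$
(8/c_1)\exp(-\kappa\theta_1^pc_1\tau/4)\le\delta .
$$
Let $\alpha\le\alpha_0:=1/(6\tau)$, and note that $\alpha_0\le\lambda_0$.

Put $t_n=(2n+2)\tau$ and $I_n=(t_n-\tau,t_n]$. The {\it marks} of $(k,n)\in\mathbb L$ are the pairs $(x,t)\in B_k\times I_n$ such that $\Pi_x$ has an atom $(t,z)$ with $z\le\kappa\theta_1^p$. Let $X$ be an independent simple random walk of rate $\lambda$, started uniformly in $B_k$. Let $Y_{k,n}$ be the conditional probability, given the marks, that $X_{t_n-t}=x$ for some mark $(x,t)$ of $(k,n)$. Call $(k,n)$ open if $Y_{k,n}\ge c_1/8$. These events are independent.

By \eqref{ball}, the time spent by $X$ in $B_k$ up to time $\tau$ has mean at least $c_1\tau/2$. So it is at least $c_1\tau/4$ with probability at least $c_1/4$. A given path with this property misses all marks with probability at most $\exp(-\kappa\theta_1^pc_1\tau/4)$. By Markov's inequality and the choice of $\tau$, a site is closed with probability at most $\delta$.

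Call $(k,n)$ {\it charged} if $h_x(t-)\ge\theta_1$ on $B_k\times I_n$. In that case every mark is an ignition. Consider the probability that a walk run backwards from $(y,t)$ meets a mark of $(k,n)$. As a function of $(y,t)$, it follows the heat flow between marks and is set to $1$ at each mark. By \eqref{super} and induction over the marks, $h_y(t_n)$ is at least $e^{-\alpha\tau}$ times its value at $(y,t_n)$. Hence, if $(k,n)$ is charged and open,
$$
\sum_{y\in B_k}h_y(t_n)\ge e^{-\alpha\tau}|B_0|\,c_1/8 .
$$
By \eqref{super} and \eqref{ball}, it follows that $h_x(t-)\ge e^{-3\alpha\tau}c_1^2/8\ge\theta_1$ on $B_{k\pm1}\times I_{n+1}$. So both sites $(k\pm1,n+1)$ are charged.

It remains to start the induction. By \eqref{super} and $h_o(0)=1$, the field has a positive deterministic lower bound on $B_0\times[1/2,1]$. So with positive probability every site of $B_0$ is ignited during $(1-s,1]$, where $s=1/(2+2\alpha+2\lambda)$. On this event $h(1)\ge1/2$ on $B_0$. By the Markov property we may therefore assume $h(0)\ge1/2$ on $B_0$. Then $h_x(t-)\ge e^{-2\alpha\tau}c_1/2\ge\theta_1$ on $B_0\times I_0$, so the origin is charged.

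An open site has at least one mark. By Lemma \ref{perc}, with positive probability there are infinitely many ignitions in the finite set $B_0$. Lemma \ref{reduce} gives persistence. \qed

\section{Proof of Theorem \ref{fujita}}

Since $\alpha=0$,
\begin{equation}\label{nospike}
\Prob_u(T_1=\infty)=\exp\Big\{-\frac1\lambda\int_0^\infty\sum_x\varphi\big((P_tu)_x\big)\,dt\Big\}.
\end{equation}

Suppose $p>1+2/d$, and choose a finite $d'\in[1,d]$ with $p>1+2/d'$. With $a=\|u\|_1$, the sum in \eqref{nospike} is at most $a\Lambda_a\|P_tu\|_\infty^{p-1}$. This is bounded, and by \eqref{upper} it is $O(t^{-d'(p-1)/2})$. So the integral converges, and with positive probability there is no spike at all.

Suppose $p\le1+2/d$, and choose $o$ with $u_o>0$. By Assumption \ref{a1}, the sum in \eqref{nospike} is at least
$$
c_\varphi(u_o\wedge1)^p\sum_xP_t(o,x)^p .
$$
If $p=1$, this is a positive constant. If $p>1$, then $d<\infty$. Summing \eqref{lower} over $B(o,\sqrt t)$ bounds the expression below by a positive multiple of $t^{-d(p-1)/2}\ge t^{-1}$ for $t\ge1$. In both cases the integral diverges. Thus from every nonzero state a spike occurs almost surely. The state after a spike is nonzero, so $N(\infty)=\infty$ almost surely by the strong Markov property. \qed

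\section{Final discussion}

Duarte and Ost \cite{DO} showed that, in a finite network, leakage is both necessary and sufficient for extinction; see also Robert and Touboul \cite{RT}. On infinite transitive graphs it is not sufficient, by Theorem \ref{main}, and for $p>1$ it is not always necessary, by Theorems \ref{ext} and \ref{fujita}. The case $\alpha\ge C$ of Theorem \ref{ext} is the analogue of the large-leak estimate of \cite{DO}, and \eqref{nospike} is the identity behind their extinction theorem.

The closest results on infinite graphs that we know are those of \cite{FGGL} on $\Z$ and of \cite{Nas} on trees, both without electrical synapses. Nascimento found an intermediate phase in which the network stays active although each neuron stops. Theorems \ref{ext} and \ref{fujita} produce this behaviour on every nonamenable transitive graph when $p=1$, $\alpha=0$ and $\lambda$ is large. Our weighted Lyapunov function is of the kind he uses. Long-lived activity in mean-field networks is studied in \cite{RT,LM,ACJL}. Ermentrout \cite{Erm} observed that gap junctions can destroy persistent activity by synchronizing the neurons. The mechanism here is dilution.

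The exponent $1+2/d$ is the one found by Fujita \cite{Fuj} for $\partial_tu=\Delta u+u^p$, and it arises from the same integral. Amenability has been characterized through other stochastic models, for instance the Ising model in a field \cite{JS} and finitary codings \cite{RS}. Theorem \ref{poly} is in the spirit of the fast-stirring results of Durrett and Neuhauser \cite{DN}.

Several tools in Section 3 are borrowed. The comparison with oriented percolation is the block method of Bramson and Durrett \cite{BD}. Reversibility was used to prove survival by Griffeath and Liggett \cite{GrL}. Without the tree weights, $Q$ is the reversible parallel dynamics of Little and Peretto \cite{Lit,Per}. The extremal choice of $F$ follows the idea of the sublinear expanders of Koml\'os and Szemer\'edi \cite{KS}. The ingredients that we believe to be new are the field of Lemma \ref{field} and the tree weights, which allow a process without spontaneous activity to dominate a reversible chain.

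Some questions remain open. We have not proved that persistence is monotone in $\alpha$ or in $\lambda$. By a phase transition we therefore mean that both phases exist, and we do not claim a single critical value. The exponent $15$ has not been optimized, and we do not know whether the factor $(1+\lambda)^{-15}$ can be dropped on every transitive graph. Finally, Lemma \ref{field} uses chemical synapses in both directions of each edge, and the spark estimates use the polynomial lower bound on $\varphi$. One-way synapses, and rates that vanish to infinite order at rest, are not covered.

\begin{thebibliography}{99}
\small
\bibitem{ACJL} M. Altamirano, R. Cortez, M. Jonckheere and L. Leskel\"a. Persistence in a large network of locally interacting neurons. arXiv:2108.06386.
\bibitem{BD} M. Bramson and R. Durrett. A simple proof of the stability criterion of Gray and Griffeath. {\it Probab. Theory Related Fields} 80 (1988), 293--298.
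\bibitem{Del} T. Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. {\it Rev. Mat. Iberoamericana} 15 (1999), 181--232.
\bibitem{DGLP} A. De Masi, A. Galves, E. L\"ocherbach and E. Presutti. Hydrodynamic limit for interacting neurons. {\it J. Stat. Phys.} 158 (2015), 866--902.
\bibitem{DO} A. Duarte and G. Ost. A model for neural activity in the absence of external stimuli. {\it Markov Process. Related Fields} 22 (2016), 37--52. arXiv:1410.6086.
\bibitem{DOR} A. Duarte, G. Ost and A. A. Rodr\'iguez. Hydrodynamic limit for spatially structured interacting neurons. {\it J. Stat. Phys.} 161 (2015), 1163--1202.
\bibitem{Dur} R. Durrett. Oriented percolation in two dimensions. {\it Ann. Probab.} 12 (1984), 999--1040.
\bibitem{DN} R. Durrett and C. Neuhauser. Particle systems and reaction-diffusion equations. {\it Ann. Probab.} 22 (1994), 289--333.
\bibitem{Erm} B. Ermentrout. Gap junctions destroy persistent states in excitatory networks. {\it Phys. Rev. E} 74 (2006), 031918.
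\bibitem{FGGL} P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach. Phase transition for infinite systems of spiking neurons. {\it J. Stat. Phys.} 172 (2018), 1564--1575.
\bibitem{Fuj} H. Fujita. On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$. {\it J. Fac. Sci. Univ. Tokyo Sect. I} 13 (1966), 109--124.
\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. {\it J. Stat. Phys.} 151 (2013), 896--921.
\bibitem{GrL} D. Griffeath and T. M. Liggett. Critical phenomena for Spitzer's reversible nearest particle systems. {\it Ann. Probab.} 10 (1982), 881--895.
\bibitem{HSC} W. Hebisch and L. Saloff-Coste. Gaussian estimates for Markov chains and random walks on groups. {\it Ann. Probab.} 21 (1993), 673--709.
\bibitem{JS} J. Jonasson and J. E. Steif. Amenability and phase transition in the Ising model. {\it J. Theoret. Probab.} 12 (1999), 549--559.
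\bibitem{KS} J. Koml\'os and E. Szemer\'edi. Topological cliques in graphs II. {\it Combin. Probab. Comput.} 5 (1996), 79--90.
\bibitem{Lit} W. A. Little. The existence of persistent states in the brain. {\it Math. Biosci.} 19 (1974), 101--120.
\bibitem{LM} E. L\"ocherbach and P. Monmarch\'e. Metastability for systems of interacting neurons. arXiv:2004.13353.
\bibitem{Nas} A. M. B. Nascimento. Multiple phase transitions for an infinite system of spiking neurons. arXiv:2102.03416.
\bibitem{Per} P. Peretto. Collective properties of neural networks: a statistical physics approach. {\it Biol. Cybern.} 50 (1984), 51--62.
\bibitem{RS} G. Ray and Y. Spinka. Characterizations of amenability through stochastic domination and finitary codings. arXiv:2304.13784.
\bibitem{RT} P. Robert and J. Touboul. On the dynamics of random neuronal networks. arXiv:1410.4072.
\bibitem{Woess} W. Woess. {\it Random Walks on Infinite Graphs and Groups}. Cambridge University Press, 2000.
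\end{thebibliography}

\end{document}
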